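# The Asymptotically Sharp Sample Exponent for Identifying Arbitrarily Overlapping Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many sampled interactions are needed to identify $s$ weighted groups among $n$ individuals when the groups may overlap arbitrarily. Let $d=\lfloor\log_2s\rfloor+1$. Suppose each observation is a random $j$-subset of a group of size $k>j$, and $n\ge k+d$. In the worst case, identification is impossible for $j<d$. For $j\ge d$ and fixed accuracy, we prove that the worst-case number of observations is $(k/j)^{(1+o(1))d}$, up to a factor $\log n$. The $o(1)$ tends to zero as $k/j\to\infty$, uniformly in $s$.

The same law holds for groups of mixed sizes seen through any known memoryless channel with finite output alphabet. In particular, for noisy population recovery with correlation $\mu$, the exponent of $s$ in the sample complexity is $2\log_2(1/\mu)+O(\log\log(4+1/\mu))$. The best previous bound was $\tilde O(1/\mu^4)$. When all nonzero weights are at least the target accuracy, a stage-wise linear programming algorithm attains our bound in time polynomial in $n$ and the sample size.

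## 1 Introduction

This paper concerns the amount of data needed to reconstruct a few hidden groups from fragments of them. We begin with three settings. The first two are sampled versions of examples in [1].

**Motivating example 1 (Short Lists of Favorites)** Each user belongs to one of $s$ types, and each type has a set of $k$ favorite items. A user names only $j$ of them, chosen at random. Two types may share almost all their favorites. We want the sets and their popularity.

**Motivating example 2 (Partly Attended Meetings)** Communities of different sizes hold meetings, and each member attends with probability $\mu$. We see who attends each meeting, but not which community called it. One community may contain another.

**Motivating example 3 (Unreliable Membership Reports)** We receive a full membership list of a random group, but each entry is flipped with probability $(1-\mu)/2$. This is the noisy population recovery problem [3, 4].

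In each case an observation carries an amount $\kappa$ of information about each individual. It is $j/k$ in the first example, of order $\mu$ in the second, and $\mu^2$ in the third. *The question is how the worst-case sample size depends jointly on $s$ and $\kappa$.* For fixed accuracy and confidence, we show that it lies between

$$\frac1{18}\Big(\frac1\kappa\Big)^{d}\qquad\text{and}\qquad\Big(\frac{\log^C(4+1/\kappa)}{\kappa}\Big)^{d}\log(2n),\qquad d=\lfloor\log_2s\rfloor+1,$$

where $C$ is an absolute constant. The first example requires $j\ge d$. The lower bound requires $n\ge k+d$ there, and $n\ge d$ in the other two.

The starting point is Radon basis pursuit [1]. It recovers cliques exactly from $j$-set data when their overlaps are at most $j-2$, and tolerates bounded noise under a stronger irrepresentable condition. That work sets aside recovery of *all* sparse signals, because the Radon matrix has short linear dependencies. The shortest involve $2^{j+1}$ columns [2, 12]. Our result says that, up to lower order factors, these minimal dependencies are also the statistically hardest instances.

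The closest quantitative results concern the third example. For fixed $\mu$, Wigderson and Yehudayoff [4] obtained a dependence $s^{O(\log s)}$, and Lovett and Zhang [5] obtained $s^{O(\log\log s)}$. De, Saks and Tang [6] proved the first polynomial bound, $(s/\varepsilon)^{\tilde O(1/\mu^4)}$ for accuracy $\varepsilon$. We reduce the exponent of $s$ from polynomial to logarithmic in $1/\mu$, determine its leading constant, and obtain the rate $\varepsilon^{-2}$. Population recovery without a sparsity assumption is treated in [7, 8, 9].

The new ingredient is an inclusion–exclusion formula that isolates one set among $S$ sets within Hamming distance $u\log_2S$ of it. It has degree at most $\log_2S$ and only $S^{O(1+\log\log u)}$ terms. We combine it with the method of [5] for suppressing distant sets.

Section 2 defines the models and gives the lower bound. Section 3 constructs statistics that isolate a single group. Section 4 derives the recovery theorems and the stage-wise algorithm. Section 5 returns to the examples. Proofs are in the Appendix.

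## 2 Problem Formulation

Let $V=\{1,\dots,n\}$ and $s\ge2$. Logarithms are in base two. Put

$$S=2s,\qquad L=\log S,\qquad d=\lfloor L\rfloor=\lfloor\log s\rfloor+1 .$$

The unknown $x$ is a probability vector on the *admissible* subsets of $V$, specified below. It is $s$-sparse if it has at most $s$ nonzero entries. Each observation $Y$ is produced independently by drawing a set $\omega$ from $x$ and revealing partial information about it.

### 2.1 Observation Models

#### 2.1.1 Groups of Equal Size

In **Model A** the admissible sets are the $k$-subsets of $V$, and $Y$ is a uniformly random $j$-subset of $\omega$, where $1\le j\le k$. The law of $Y$ is a constant multiple of $R^{j,k}x$, where $R^{j,k}$ is the Radon matrix of [1]. We set $\kappa=j/k$.

#### 2.1.2 Groups of Mixed Sizes

In **Model B** all subsets are admissible. Two distinct known distributions $Q_0,Q_1$ on a finite alphabet are given. Given $\omega$, the coordinates of $Y=(Y_a)_{a\in V}$ are independent, with law $Q_1$ for $a\in\omega$ and $Q_0$ otherwise. We set

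$$\kappa=\frac12\sum_y\frac{(Q_1(y)-Q_0(y))^2}{Q_1(y)+Q_0(y)}\in(0,1],$$

omitting symbols that never occur.

In both models, write

$$\ell=\log\log\big(4+\min\{s,1/\kappa\}\big)\ge1 .$$

### 2.2 Reconstruction Algorithms

A *statistic* $\Lambda$ is a real function of one observation and of auxiliary randomness. We write $\mathbb E_\omega\Lambda$ for its mean given $\omega$, and $\mathbb E_x\Lambda=\sum_\omega x_\omega\mathbb E_\omega\Lambda$.

Let $b_\Lambda$ be the median-of-means estimate of $\mathbb E_x\Lambda$. We use its standard guarantee [13]: if $\mathbb E_x\Lambda^2\le B$, then $O((1+B/\alpha^2)\log(2/\delta))$ observations give $|b_\Lambda-\mathbb E_x\Lambda|\le\alpha$ with probability at least $1-\delta$.

For a finite class $\mathcal T$ of statistics, specified in Section 3.2, consider

$$\mathcal P:\qquad\min_y\ \max_{\Lambda\in\mathcal T}|\mathbb E_y\Lambda-b_\Lambda|\qquad\text{over $s$-sparse probability vectors }y .$$

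This program searches over supports, and we do not claim it is efficient. Section 4.2 replaces it by small linear programs when the weights are bounded below.

### 2.3 Limits of Universal Recovery

**Theorem 1** *Suppose an estimator using $N$ observations satisfies $\|\hat x-x\|_1<1$ with probability at least $2/3$, for every $s$-sparse $x$.*

1. *In Model B with $n\ge d$, we have $N\ge\kappa^{-d}/18$.*
2. *In Model A with $j\ge d$ and $n\ge k+d$, we have $N\ge\kappa^{-d}/3$.*
3. *In Model A with $j<\min\{d,k\}$ and $n\ge k+j+1$, no such estimator exists.*

The examples are the even and odd halves of a cube, the classical minimal null designs [2, 12]. The work lies in proving that no configuration is much harder.

## 3 Isolating a Single Group

### 3.1 Exact Isolation among Nearby Groups

For disjoint $P,R\subset V$, the *conjunction* $[P;R]$ is the function of $\omega$ that equals $1$ if $P\subset\omega$ and $R\cap\omega=\emptyset$, and equals $0$ otherwise. Its *width* is $|P\cup R|$. A *signed sum* has coefficients $\pm1$, with repetitions allowed.

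**Theorem 2** *Let $u\ge2$, let $X$ be a family of at most $S$ sets, and let $\tau\in X$. Assume $|\omega\triangle\tau|\le uL$ for all $\omega\in X$. Then the indicator of $\tau$ agrees on $X$ with a signed sum of at most*

$$W(u)=S^{18+10\log\log u}$$

*conjunctions of width at most $d$. The sum can be computed in time polynomial in $n$ and $W(u)$.*

The interpolant of [5] has the same degree, but its coefficient norm is bounded by $S^{1+\log r}$ at radius $r$ (see the comparison in [6, Section 2]). That bound is already superpolynomial at $r=L$. General short inclusion–exclusion formulas, with quasi-polynomially many terms, were given in [10].

Theorem 2 follows from two lemmas. The first replaces one large set of excluded vertices by polynomially many smaller ones.

**Lemma 1** *Let $|X|\le S$, $R_0\subset R\subset V$ and $u\ge2$. Suppose every $\omega\in X$ disjoint from $R_0$ has $|\omega\cap R|\le uL$. Then $[\emptyset;R]$ agrees on $X$ with a signed sum of at most $S^4$ conjunctions $[P';R']$ satisfying*

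$$P'\cup R'\subset R,\qquad |P'|\le L/\log u,\qquad |R'|\le|R_0|+u^2L .$$

The proof separates popular from unpopular vertices, as in the sunflower argument [11]. Its key point is that each set $P'$ occurs only once in the expansion. Counting ordered sequences instead would lose a factorial, which can be superpolynomial in $S$.

The second lemma is a counted form of the halving argument used in [2, 4].

**Lemma 2** *Let $t\ge0$ be an integer and $|X|<2^{t+1}$. A conjunction of width $D$ agrees on $X$ with a signed sum of at most $\sum_{i\le t}\binom Di$ conjunctions of width at most $t$, which use only its vertices.*

### 3.2 Isolation from Sampled Observations

A *trace on* $U\subset V$ is a set $\omega\cap U$ with $\omega$ admissible.

**Theorem 3** *There is an absolute constant $C_1$ such that the following holds in Model B, and in Model A with $j\ge d$. Let $X$ be a family of at most $S$ traces on $U$, and let $\tau\in X$. There are a set $J\subset U$ with $|J|\le s^{C_1}$ and a statistic $\Lambda_\tau$ with these properties.*

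1. *The statistic is determined by $J$, $\tau\cap J$ and $\{\omega\cap J:\omega\in X\}$. Its law under an admissible $\omega$ depends only on $\omega\cap J$.*
2. *$\sum_{\omega\in X}\big|\mathbb E_\omega\Lambda_\tau-\mathbf 1\{\omega=\tau\}\big|\le1/4$.*
3. *For every admissible $\omega$, $|\mathbb E_\omega\Lambda_\tau|\le s^{C_1\ell}$ and $\mathbb E_\omega\Lambda_\tau^2\le s^{C_1\ell}\kappa^{-d}$.*

No condition is placed on the overlaps in $X$. By property 2, the matrix $A=(\mathbb E_\omega\Lambda_\tau)_{\tau,\omega\in X}$ satisfies

$$\|Af\|_\infty\ge\tfrac34\|f\|_\infty\qquad\text{for all }f\in\mathbb R^X.\tag{1}$$

We take $\mathcal T$ to be the class of all statistics constructed in Theorem 3.

## 4 Stable Recovery from Samples

### 4.1 Stable Recovery Theorems

Let $\sigma_s(x)$ be the $\ell_1$ distance from $x$ to the nearest $s$-sparse probability vector. The following is our main result.

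**Theorem 4** *There is an absolute constant $C$ such that the following holds in Model B, and in Model A with $j\ge d$. Let $0<\varepsilon,\delta<1$, and let the number of observations satisfy*

$$N\ge\kappa^{-d}\,s^{C\ell}\,\varepsilon^{-2}\log(2n/\delta).\tag{2}$$

*For every $x$, with probability at least $1-\delta$, every solution $\hat x$ of $\mathcal P$ satisfies*

$$\|\hat x-x\|_1\le\varepsilon+s^{C\ell}\sigma_s(x).$$

Let $N^*$ be the least sample size at which some estimator has $\ell_1$ error at most $1/2$ with probability at least $2/3$, for every $s$-sparse $x$. Since $s^{\ell}\le(\log(4+1/\kappa))^{d}$, Theorems 1 and 4 give the following.

**Corollary 1** *In Model B with $n\ge d$, and in Model A with $j\ge d$ and $n\ge k+d$,*

$$\frac{\kappa^{-d}}{18}\le N^*\le\big(\kappa^{-1}\log^{C'}(4+1/\kappa)\big)^{d}\log(2n)$$

*for an absolute constant $C'$. Up to the factor $\log(2n)$, therefore, $N^*=\kappa^{-(1+o(1))d}$ as $\kappa\to0$, uniformly in $s$.*

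### 4.2 Stage-wise Algorithm

The algorithm discovers the groups one vertex at a time, following the extension idea of [3]. Set $\alpha=\varepsilon/(6S)$.

**Algorithm 1** Start with $X_0=\{\emptyset\}$. For $i=1,\dots,n$:

1. Let $X$ consist of those sets $\omega$ and $\omega\cup\{i\}$, with $\omega\in X_{i-1}$, that are traces on $\{1,\dots,i\}$.
2. For each $\tau\in X$, build $\Lambda_\tau$ and compute $b_\tau=b_{\Lambda_\tau}$ from the data.
3. Estimate each entry of $A$ by median of means from $N$ simulated observations. Call the result $\hat A$.
4. By linear programming, find a probability vector $y$ on $X$ with $\|\hat Ay-b\|_\infty\le2\alpha$.
5. Put $X_i=\{\omega:y_\omega>\varepsilon/2\}$.

Report failure if a program is infeasible or some $|X_i|>s$. Otherwise return $X_n$ and the last $y$.

**Theorem 5** *Under the assumptions of Theorem 4, suppose $x$ is $s$-sparse and its nonzero entries are at least $\varepsilon$. With probability at least $1-\delta$, Algorithm 1 returns $X_n=\operatorname{supp}(x)$ and $\|y-x\|_1\le\varepsilon$. Its running time is polynomial in $n$ and $N$, counting arithmetic operations and elementary random draws as unit steps.*

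*If a family of at most $2s$ admissible sets containing $\operatorname{supp}(x)$ is given, steps 2–4 alone achieve the same accuracy and time, with no lower bound on the weights.*

## 5 Application Examples

### 5.1 Short lists of favorites

Lists of length $j\ge\lfloor\log s\rfloor+1$ identify any $s$ types, from

$$(k/j)^{d}\,s^{O(\log\log(4+k/j))}\,\varepsilon^{-2}\log(2n/\delta)$$

users. If $k/j$ is also bounded, this is polynomial in $s$ and independent of $k$. With $k=5$, $j=3$ and $n=20$, as in the ranking example of [1], every mixture of seven types is identifiable. Some mixtures of eight are not.

### 5.2 Partly attended meetings

Here $Q_0$ is the point mass at "absent", and $Q_1$ gives "present" with probability $\mu$. Meetings that nobody attends count as observations. Then $\kappa=\mu/(2-\mu)$. Corollary 1 gives the worst-case sample size $\mu^{-(1+o(1))d}$ as $\mu\to0$, up to the factor $\log(2n)$, for $n\ge d$. The communities may have any sizes and may be nested.

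### 5.3 Population recovery

Flipping each bit with probability $(1-\mu)/2$ gives $\kappa=\mu^2$.

**Corollary 2** *For known $\mu\in(0,1]$, any distribution on at most $s$ strings in $\{0,1\}^n$ can be learned to $\ell_1$ error $\varepsilon$, with probability $1-\delta$, from*

$$\mu^{-2d}\,s^{O(\log\log(4+1/\mu))}\,\varepsilon^{-2}\log(2n/\delta)$$

*noisy samples. If $n\ge d$, $\varepsilon<1$ and $\delta\le1/3$, then $\mu^{-2d}/18$ samples are necessary in the worst case.*

Since $s^{2\log(1/\mu)}\le\mu^{-2d}\le\mu^{-2}s^{2\log(1/\mu)}$, this gives the exponent stated in the abstract. If each bit is instead revealed with probability $\mu$ and otherwise erased, then $\kappa=\mu$. The same statement holds with $\mu^{-d}$ in place of $\mu^{-2d}$.

## 6 Conclusion

In both models, the worst-case sample size for $s$ arbitrarily overlapping groups is governed by the smallest configuration with vanishing low order marginals. We have determined its exponent asymptotically as $\kappa\to0$, uniformly in $s$.

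Two gaps remain. We do not know whether the factor $s^{C\ell}$ can be replaced by a fixed power of $s$. Our efficient algorithm also needs either a lower bound on the weights or a short list of candidate groups, although the sample bound needs neither.

## A Appendix

### A.1 Notations

For a channel as in Model B, put $M=(Q_0+Q_1)/2$ and $h=(Q_1-Q_0)/(Q_1+Q_0)$. Then $|h|\le1$ and $Q_c=M\cdot(1+(2c-1)h)$ for $c\in\{0,1\}$. Also $\mathbb E_Mh=0$ and $\mathbb E_Mh^2=\kappa$. Consequently

$$\mathbb E_{Q_c}h=(2c-1)\kappa,\qquad\mathbb E_{Q_c}h^2\le2\kappa,\qquad\sum_y\sqrt{Q_0(y)Q_1(y)}=\mathbb E_M\sqrt{1-h^2}\le e^{-\kappa/2}.\tag{3}$$

For $c\in\{0,1\}$ define $g_c=\frac12\big(1+(2c-1)h/\kappa\big)$. By (3),

$$\mathbb E_{Q_{c'}}g_c=\mathbf 1\{c=c'\},\qquad\mathbb E_{Q_{c'}}g_c^2\le2/\kappa,\qquad|g_c|\le1/\kappa.\tag{4}$$

In Model A, a fixed $i$-subset of $\omega$ with $i\le j$ lies in $Y$ with probability $p_i=\binom ji/\binom ki$. The usual binomial estimates give

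$$(\kappa/e)^i\le p_i\le\kappa^i.\tag{5}$$

In the constructions of Sections A.3–A.5, ties are broken using the order of $V$.

### A.2 Proof of Theorem 1

We exhibit $s$-sparse $x^+,x^-$ with disjoint supports. They are at $\ell_1$ distance $2$. An estimator as in the theorem therefore forces the two laws of the $N$ observations to be at total variation distance at least $1/3$.

*Model B.* Fix a set $U$ of $d$ vertices. Let $x^+$ and $x^-$ be uniform on the sets $\omega\subset U$ with $|U\setminus\omega|$ even and odd, respectively. Each has $2^{d-1}\le s$ atoms.

The coordinates outside $U$ carry no information. Those in $U$ have density $1\pm\prod_{a\in U}h(Y_a)$ with respect to $M^{\otimes d}$. The Hellinger affinity of the two laws is

$$\mathbb E_{M^{\otimes d}}\sqrt{1-\textstyle\prod_ah(Y_a)^2}\ \ge\ 1-\kappa^d .$$

For $N$ observations, the total variation distance is thus at most $\sqrt{1-(1-\kappa^d)^{2N}}\le\sqrt{2N\kappa^d}$. This proves part 1.

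*Model A.* Take $t$ disjoint ordered pairs of vertices and a core of $k-t$ other vertices. Form a $k$-set from the core and one vertex of each pair. Let $x^\pm$ be uniform on these sets according to the parity of the number of second vertices chosen.

An observation reveals $j$ of the $k$ positions, selected independently of the choices within pairs. If the position of some pair is not revealed, the visible choices are uniform under both $x^+$ and $x^-$.

For $t=d\le j$, the distance for $N$ observations is therefore at most $Np_d\le N\kappa^d$, proving part 2. For $t=j+1\le\min\{d,k\}$ it is zero, proving part 3. ∎

### A.3 Proof of Lemmas 1 and 2

#### A.3.1 Proof of Lemma 1

Let $X^0$ consist of the members of $X$ disjoint from $R_0$. Let $\nu(P)$ be the number of members of $X^0$ containing $P$.

We build a tree whose nodes are pairs $(P,T)$ of disjoint subsets of $R$ with $R_0\subset T$. The root is $(\emptyset,R)$. If $\nu(P)=0$, then $[P;T]$ vanishes on $X$, and we discard the node.

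Otherwise, call $a\in T$ *popular* if $\nu(P\cup\{a\})>\nu(P)/u$. By hypothesis,

$$\sum_{a\in T}\nu(P\cup\{a\})\le uL\,\nu(P),$$

so at most $u^2L$ vertices are popular. Let $T'$ consist of $R_0$ and the popular vertices, and write $T\setminus T'=\{a_1,\dots,a_m\}$. Classifying $\omega$ by the first $a_i$ it contains gives

$$[P;T]=[P;T']-\sum_{i=1}^m\big[P\cup\{a_i\};\ T'\cup\{a_1,\dots,a_{i-1}\}\big].$$

The pairs in the sum are the children of $(P,T)$. Expanding recursively, we find that on $X$

$$[\emptyset;R]=\sum_{\text{retained nodes}}(-1)^{|P|}[P;T'],\qquad|T'|\le|R_0|+u^2L .$$

Each step down the tree adds an unpopular vertex to $P$. A retained node thus satisfies

$$1\le\nu(P)\le Su^{-|P|},\tag{6}$$

which gives $|P|\le L/\log u$.

Distinct nodes have distinct sets $P$. This is clear if one is an ancestor of the other. Otherwise they lie in the subtrees of two children $i<i'$ of some node. The union $P\cup T$ never grows along a branch, and for child $i$ it omits $a_{i'}$. So $a_{i'}$ belongs to the set $P$ of the second node and not to that of the first.

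Each retained $P$ lies in $\omega\cap R$ for some $\omega\in X^0$. By (6), the number of retained nodes is at most

$$\sum_{\omega\in X^0}\ \sum_{P\subset\omega\cap R}Su^{-|P|}\le S^2(1+1/u)^{uL}\le S^2e^L\le S^4 .\qquad∎$$

#### A.3.2 Proof of Lemma 2

We use induction on $D$. If $D=0$ or $t=0$, the conjunction is constant on $X$, and at most one term of width zero suffices.

Otherwise write the conjunction as $\lambda K$, where $\lambda$ is a literal on one vertex and $K$ has width $D-1$. Choose $\lambda'\in\{\lambda,1-\lambda\}$ so that the family $X'$ of members satisfying $\lambda'$ has $|X'|\le|X|/2<2^t$. Then $\lambda K$ equals either $\lambda'K$ or $K-\lambda'K$.

By induction, expand $K$ on $X$ with width at most $t$. Also expand $K$ on $X'$ with width at most $t-1$, and multiply by $\lambda'$. This gives an expansion of $\lambda'K$ valid on all of $X$. The total number of terms is at most

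$$\sum_{i\le t}\binom{D-1}i+\sum_{i\le t-1}\binom{D-1}i=\sum_{i\le t}\binom Di .\qquad∎$$

### A.4 Proof of Theorem 2

The map $\omega\mapsto\omega\triangle\tau$ takes conjunctions to conjunctions of the same width, so assume $\tau=\emptyset$. Its indicator on $X$ is $[\emptyset;R]$ with $R=\bigcup_{\omega\in X}\omega$. Lemma 1 with $R_0=\emptyset$ expands this into at most $S^4$ terms $[P;R]$ with $|P|\le L$ and $|R|\le v_0L$, where $v_0=u^2$.

*One round.* Suppose all current terms have $|R|\le vL$ with $v>2^{12}$, and fix one term. Call $\omega\in X$ *large* if $|\omega\cap R|>v^{1/3}L$.

Each large set contains at least a fraction $v^{-2/3}$ of $R$. So in any nonempty collection of large sets, some vertex of $R$ lies in at least that fraction of them. Greedy selection gives a set $R_0\subset R$ meeting every large set, with

$$|R_0|\le v^{2/3}\ln S+1\le v^{2/3}L .$$

Apply Lemma 1 to $[\emptyset;R]$ with parameter $v^{1/3}$, and multiply by $[P;\emptyset]$. The term is replaced by at most $S^4$ terms $[P\cup P';R']$ with

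$$|P'|\le\frac{3L}{\log v},\qquad|R'|\le2v^{2/3}L\le v^{3/4}L .$$

*All rounds.* Put $v_{i+1}=v_i^{3/4}$, and stop at the first $I$ with $v_I\le2^{12}$. If $I\ge1$, then $(3/4)^{I-1}\cdot2\log u>12$, so $(4/3)^I\le\log u$. In every case $I\le2.5\log\log u$. The number of terms is at most $S^{4+4I}\le S^{4+10\log\log u}$.

Summing backwards from the last round, the total growth of $|P|$ is at most

$$\sum_{i<I}\frac{3L}{\log v_i}\le\frac{3L}{12}\sum_{m\ge0}(3/4)^m=L .$$

Every term now has width $D\le2L+2^{12}L=4098L$.

*Reducing the width.* Since $|X|<2^{d+1}$, Lemma 2 replaces each term by conjunctions of width at most $d$. Their number is at most

$$\sum_{i\le d}\binom Di\le4098^L\Big(1+\frac1{4098}\Big)^{D}\le(4098e)^L\le S^{14}.$$

The total is at most $W(u)$. Each step is an explicit recursion with polynomial work per retained term, which gives the time bound. ∎

### A.5 Proof of Theorem 3

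Put $u=2^{12}/\kappa^2$ and $\eta=e^{-\kappa uL/8}$. We first record that

$$\eta\,W(u)\,(4/\kappa)^L\le\frac1{16S}.\tag{7}$$

Indeed, $\log u\le12/\kappa$, so the $L$-th root of the left side is at most $e^{-512/\kappa}\,2^{20}\,12^{10}\,\kappa^{-11}\le1/8$. Moreover $8^{-L}=S^{-3}\le1/(16S)$, because $S\ge4$.

Define a radius $\rho$ and a parameter $u'$ as follows.

| Case | Condition | $\rho$ | $u'$ |
|---|---|---|---|
| (a) | $1/\kappa>s$, either model | $1$ | $S$ |
| (b) | $1/\kappa\le s$, Model A, $j\le uL$ | $2k$ | $2u/\kappa$ |
| (c) | $1/\kappa\le s$, Model B | $\lfloor uL\rfloor+1$ | $u$ |
| (d) | $1/\kappa\le s$, Model A, $j>uL$ | $\lfloor uL\rfloor+1$ | $u$ |

For each $\omega\in X$, take the first $\min\{\rho,|\omega\triangle\tau|\}$ vertices of $\omega\triangle\tau$. Let $J$ be the union of these sets. In every case

$$|J|\le S\rho\le s^{O(1)},\qquad W:=W(u')\le s^{O(\ell)} .$$

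From now on, replace all sets by their traces on $J$. Every member of $X$ other than $\tau$ remains different from $\tau$. The constructions below use only these traces, and their laws depend only on $\omega\cap J$. This gives property 1.

In cases (a) and (b), all traces lie within distance $u'L$ of $\tau$. In (a) this follows from $|J|\le S$, and in (b) from $2k=2j/\kappa\le u'L$.

#### A.5.1 Model A, cases (a) and (b)

Theorem 2 gives a signed sum $q$ of at most $W$ conjunctions that equals the indicator of $\tau$ on $X$. Expand each conjunction into at most $2^d$ signed monomials $\mathbf 1\{\sigma\subset\omega\}$ with $|\sigma|\le d\le j$. Obtain $\Lambda_\tau$ by replacing each monomial by $\mathbf 1\{\sigma\subset Y\}/p_{|\sigma|}$.

Then $\mathbb E_\omega\Lambda_\tau=q(\omega)$ for every admissible $\omega$, and $|q|\le W$. By (5) and Minkowski's inequality,

$$\mathbb E_\omega\Lambda_\tau^2\le W^2(4e/\kappa)^d .$$

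Since $(4e)^d\le s^{O(1)}$, properties 2 and 3 follow.

#### A.5.2 Model B, cases (a) and (c)

For use in case (d), we allow the channel to have any parameter $\kappa'\ge\kappa/4$. Equations (3) and (4) then hold with $\kappa'$. The filtering and resampling below are adapted from [5]; see also [6, Section 4].

Call $\omega\in X$ *far* if $|\omega\triangle\tau|>u'L$, and *near* otherwise. There are no far sets in case (a). Apply Theorem 2 to the near sets to get $q=\sum_K\pm K$, a signed sum of at most $W$ conjunctions.

*The filter.* Let $\Psi(Y)=1$ if the observed coordinates in $J$ have strictly larger likelihood under $\tau$ than under each far set. Otherwise let $\Psi(Y)=0$. Put $\varphi(\omega)=\mathbb E_\omega\Psi\in[0,1]$.

Each error probability of a likelihood comparison is at most the Hellinger affinity of the two laws. By (3), for $\tau$ and a far set this is at most $e^{-\kappa'uL/2}\le\eta$. Hence

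$$\varphi(\tau)\ge1-S\eta,\qquad\varphi(\omega)\le\eta\quad\text{for far }\omega .$$

In case (a), $\varphi\equiv1$.

*The statistic.* Suppose the conjunction $K$ prescribes membership bits $(c_a)_{a\in F}$. Let $Y^K$ be $Y$ with each coordinate $a\in F$ replaced by a fresh draw from $Q_{c_a}$. Define

$$\Lambda_K=\Psi(Y^K)\prod_{a\in F}g_{c_a}(Y_a),\qquad\Lambda_\tau=\sum_K\pm\Lambda_K .$$

Given $\omega$, the factors of $\Lambda_K$ are independent. By (4), the product over $F$ has mean $K(\omega)$. When $K(\omega)=1$, the vector $Y^K$ has the same law as $Y$. Therefore $\mathbb E_\omega\Lambda_K=K(\omega)\varphi(\omega)$. Using (4) and $|F|\le d$, we get for every $\omega$

$$\mathbb E_\omega\Lambda_\tau=q(\omega)\varphi(\omega),\qquad\mathbb E_\omega\Lambda_\tau^2\le W^2(8/\kappa)^d,\qquad|\Lambda_\tau|\le W(4/\kappa)^d.\tag{8}$$

This gives property 3. The sum in property 2 is zero in case (a). In case (c), the set $\tau$ contributes at most $S\eta$, other near sets contribute nothing, and each far set contributes at most $W\eta$. By (7), the sum is at most $S\eta+SW\eta\le1/8$.

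#### A.5.3 Model A, case (d)

Consider the channel that shows each member of $\omega$ independently with probability $\kappa/2$, and never shows a nonmember. Its parameter is $\kappa/(4-\kappa)\ge\kappa/4$. Let $\Lambda'$ be the statistic of case (c) for this channel.

We simulate the channel from $Y$. Draw $m\sim\mathrm{Bin}(k,\kappa/2)$. If $m\le j$, let $\Lambda_\tau$ be $\Lambda'$ evaluated on a uniformly random $m$-subset of $Y$. Otherwise let $\Lambda_\tau=0$.

A uniform $m$-subset of $Y$ is a uniform $m$-subset of the hidden $k$-set. So $\Lambda_\tau$ has the law of $\Lambda'\mathbf 1\{m\le j\}$ under the exact channel, where $m$ is the number of members shown. In particular, its second moment is no larger than that of $\Lambda'$.

Since $\mathbb Em=j/2$ and $j>uL$, the Chernoff bound gives $\Pr(m>j)\le e^{-j/6}\le\eta$. By (7) and (8), each mean changes by at most $1/(16S)$. The sum in property 2 is at most $1/8+1/16\le1/4$, and property 3 still holds. ∎

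### A.6 Proof of Theorems 4 and 5

Put $\Gamma=s^{C_1\ell}$ and $\alpha=\varepsilon/(6S)$.

**Proof of Theorem 4.** Let $m=\lfloor s^{C_1}\rfloor$. A statistic in $\mathcal T$ is specified by a set $J$ of size at most $m$ and a list of $S$ subsets of $J$, with repetitions allowed and the trace of $\tau$ listed first. Thus

$$|\mathcal T|\le(n+1)^m2^{mS},\qquad\log|\mathcal T|\le s^{O(1)}\log(2n).$$

Every $\Lambda\in\mathcal T$ has $\mathbb E_x\Lambda^2\le\Gamma\kappa^{-d}$. For $C$ large enough, (2) and a union bound show that, with probability at least $1-\delta$,

$$|b_\Lambda-\mathbb E_x\Lambda|\le\alpha\qquad\text{for all }\Lambda\in\mathcal T .$$

Assume this event. Let $x'$ be a nearest $s$-sparse probability vector to $x$, and write $\sigma=\sigma_s(x)$. The objective of $\mathcal P$ at $x'$ is at most $\alpha+\Gamma\sigma$, so the same holds at $\hat x$.

Let $X=\operatorname{supp}(\hat x)\cup\operatorname{supp}(x')$, which has at most $S$ members. Its matrix $A$ satisfies $\|A(\hat x-x')\|_\infty\le2(\alpha+\Gamma\sigma)$. By (1),

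$$\|\hat x-x\|_1\le\sigma+\tfrac83S(\alpha+\Gamma\sigma)\le\varepsilon+s^{C\ell}\sigma .\qquad∎$$

**Proof of Theorem 5.** Let $x^{(i)}$ be the law of $\omega\cap\{1,\dots,i\}$. It is $s$-sparse, and its nonzero entries are at least $\varepsilon$.

Consider the statistics that stage $i$ would use if $X_{i-1}=\operatorname{supp}(x^{(i-1)})$. They do not depend on the data. Over all stages they require at most $n(S+S^2)$ estimates. By (2), all these estimates have error at most $\alpha$, with probability at least $1-\delta$.

On this event we argue by induction on $i$. Suppose $X_{i-1}$ is correct. Then $X$ contains the support of $x^{(i)}$, and $x^{(i)}$ is feasible in step 4. Any feasible $y$ satisfies

$$\|A(y-x^{(i)})\|_\infty\le\|(A-\hat A)y\|_\infty+\|\hat Ay-b\|_\infty+\|b-Ax^{(i)}\|_\infty\le4\alpha .$$

By (1), $\|y-x^{(i)}\|_\infty<6\alpha=\varepsilon/S\le\varepsilon/4$. Thresholding at $\varepsilon/2$ therefore recovers the support of $x^{(i)}$, and $\|y-x^{(i)}\|_1\le\varepsilon$. Taking $i=n$ proves correctness.

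Each statistic has $s^{O(\ell)}\le N^{O(1)}$ terms and is built in polynomial time by Theorem 2. Each linear program has at most $S$ variables and $O(S)$ constraints. This gives the time bound.

The lower bound on the weights was used only for thresholding, so the last assertion follows as well. ∎
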